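# Online Quantile Summaries in Space Logarithmic in the Number of Distinct Values

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A quantile summary with precision $\epsilon$ reads $N$ observations and reports, for any requested rank, a value whose rank is off by at most $\epsilon N$. Greenwald and Khanna gave a deterministic comparison-based summary of size $O(\frac1\epsilon\log(\epsilon N))$, which is optimal when all observations are different.

We give a deterministic comparison-based online summary that stores $O(\frac1\epsilon\log(2+\epsilon D))$ values and counters, where $D\le N$ is the number of *distinct* values observed. The bound holds for every arrival order. The algorithm is told neither $N$, nor $D$, nor the universe. For $\epsilon\le 1/32$ and $2/\epsilon\le D\le N$, its peak space is optimal in this model up to a constant factor.

The method is a black-box reduction. For fixed $\epsilon$ and growing $D$, a variant of it also preserves, up to an arbitrarily small loss, the leading constant in the number of stored values.

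## 1. INTRODUCTION

We ask what the logarithm in the space bound for quantile summaries measures. The main theorem of Greenwald and Khanna [5] bounds the size of their summary by $\frac{11}{2\epsilon}\log(2\epsilon N)$ tuples. Cormode and Veselý [2] proved that the order of this bound cannot be improved by a deterministic comparison-based algorithm. In their hard sequences no value occurs twice, so $N$ is both the length of the input and the number of values in it. We show that only the second quantity matters.

### 1.1 Quantiles of Data with Repeated Values

A database column often has many more rows than distinct values. Names, prices and composite sort keys are examples. The values that will occur are usually unknown beforehand, and a general-purpose system may have access to them only through a comparison routine.

There are two evident ways to summarize such a column deterministically. We can count every value exactly, in space $O(D)$. Or we can break ties by arrival time and use [5], in space $O(\frac1\epsilon\log(\epsilon N))$. On a long enough sequence the second guarantee is no better than the first.

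It is not clear that repetition can be exploited any further. Once a value has been discarded, the summary cannot tell whether a later observation repeats it or is new. The same value may be stored and discarded any number of times, and each time some rank information is lost.

### 1.2 Previous Work

Manku, Rajagopalan and Lindsay [11] obtained space $O(\frac1\epsilon\log^2(\epsilon N))$, and Greenwald and Khanna [5] removed one logarithm. Assadi, Joshi, Prabhu and Shah [1] simplified that algorithm and extended it to weighted observations. Gribelyuk, Sawettamalya, Wu and Yu [7] reduced the number of stored elements to $(2+o(1))\frac1\epsilon\log(\epsilon N)$. Lower bounds of $\Omega(\frac1\epsilon\log\frac1\epsilon)$ and $\Omega(\frac1\epsilon\log(\epsilon N))$ are due to Hung and Ting [9] and to Cormode and Veselý [2]. These results all concern deterministic comparison-based summaries. For sequences with $D$ distinct values, the best earlier bound we know in this model is $O(\min\{D,\frac1\epsilon\log(\epsilon N)\})$.

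Dependence on $N$ can be avoided in stronger models. Karnin, Lang and Liberty [10] do so with randomization and a small probability of failure. For a known integer universe of size $U$, the q-digest of Shrivastava et al. [13] uses $O(\frac1\epsilon\log U)$ words. Gupta, Singhal and Wu [8] describe a version with $O(\frac1\epsilon\log(\epsilon U))$ nodes, and go on to reach $O(\frac1\epsilon)$ words. These structures rest on a fixed binary decomposition of the universe. Dunning and Ertl [3] remark on the difficulty of adapting the q-digest to an arbitrary ordered set.

A recent paper [14] is devoted to quantile estimation with duplicates. We have not been able to consult its text and make no comparison with it.

### 1.3 Our Results

Our main result (Theorem 1) is a deterministic comparison-based online summary of size
$$O\Big(\frac1\epsilon\log(2+\epsilon D)\Big).$$
In fact $D$ may be replaced by the number of distinct values in the most recent half of the sequence. The length of the sequence affects only the width of the counters.

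Since $D\le\min\{N,U\}$, one algorithm achieves both the bound of [5] and the node bound of the q-digest, using comparisons alone. For fixed $\epsilon$ and unbounded sequence length, the guarantee improves from $O(D)$ to $O(\log D)$. When all values differ there is no gain, and by [2] there can be none beyond a constant factor.

Section 3 shows that the peak space is optimal in this model for $\epsilon\le1/32$ and $2/\epsilon\le D\le N$. It also shows that the constant of [7] essentially carries over. For fixed $\epsilon$ and $\eta>0$, it suffices to store $\frac{2+\eta}{\epsilon}\log D+O_{\epsilon,\eta}(1)$ values.

The main idea is to run an ordinary summary on a short subsequence of the input. We count the observations that fall between each two adjacent stored values. When a count reaches $\beta$, the latest observation $v$ is passed to the summary as a stand-in for all $\beta$ of them. This falsifies the rank bounds of $v$ by at most $\beta-1$ and leaves the bounds of every other stored value valid. A later value can inherit the error from $v$, but errors accumulate only along *strictly monotone chains of values*. Such a chain has length at most $D$, however often values are discarded and seen again.

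This idea gives space $O(\frac1\epsilon\log D)$. To reach $\log(\epsilon D)$, we use long chains to learn a partition of the values into about $1/\epsilon$ ranges, and we keep the chains within each range short.

Several ingredients are borrowed. Our rank bounds are those of [5], and Proposition 2 is the indistinguishability argument of [2, 9]. Adding and thinning summaries is standard [6, 11]. Randomized algorithms have long passed a sample to a deterministic summary, restarting at geometrically spaced times if $N$ is unknown [4, 12]. Interval counters of bounded capacity, and a division into $1/\epsilon$ ranges, are used for a known universe in [8, 13]. What we contribute is the deterministic choice of the subsequence, its analysis by chains, and the learning of the ranges.

## 2. THE NEW ALGORITHM

Fix $0<\epsilon\le1/2$, and let $n$ be the number of observations seen so far. Values come from a totally ordered set and are accessed only by comparisons, with outcomes $<$, $=$ and $>$. Space is the number of stored values plus the number of $O(\log(n/\epsilon))$-bit words. Logarithms are to base 2.

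For a multiset $X$, let $R_X(u)$ be the number of its elements that are at most $u$. The copies of a value occupy an interval of ranks. A correct answer to the query $r\in\{1,\dots,n\}$ is an observed value one of whose ranks is within $\epsilon n$ of $r$. A summary is *$\epsilon$-approximate* if it answers every query correctly at every time.

### 2.1 The Summary Data Structure

The summary is built from digests, engines and batchers.

**Digests.** A *digest* $Q$ is a finite set of observed values with positive integer weights. We write $Q(u)$ for the total weight of its values that are at most $u$. The digest has *slack* $\omega$ for a multiset $X$ if
$$0\le R_X(u)-Q(u)\le\omega\qquad\text{for all }u.$$
Its values must have occurred in the input, but need not belong to $X$.

To *thin* $Q$ by an integer $\theta\ge1$, list its values in increasing order, each repeated according to its weight, and select every $\theta$th entry. Giving each selected entry weight $\theta$ produces the *thinned digest*.

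PROPOSITION 1. *Let $Q$ have slack $\omega$ for $X$.*

*(a) If $Q'$ has slack $\omega'$ for $X'$, then $Q+Q'$ has slack $\omega+\omega'$ for the multiset union of $X$ and $X'$.*

*(b) Thinning by $\theta$ selects at most $|X|/\theta$ entries, and the thinned digest has slack $\omega+\theta-1$.*

*(c) If $X$ consists of all $n$ observations and $\omega\le2\lfloor\epsilon n\rfloor$, then every query can be answered correctly from $Q$, $\min X$ and $\max X$.*

PROOF. Part (a) follows by adding inequalities. For (b), the total weight of $Q$ is at most $|X|$, and the thinned digest has cumulative weight $\theta\lfloor Q(u)/\theta\rfloor$ at $u$.

For (c), put $e=\lfloor\epsilon n\rfloor$. If $r\le e$, return the minimum. If the total weight of $Q$ is less than $r-e$, then $n<r+e$, and we return the maximum. Otherwise return the smallest value $v$ in $Q$ with $Q(v)\ge r-e$. At least $r-e$ observations are at most $v$, and at most $(r-e-1)+2e$ are smaller than $v$. So the ranks of $v$ meet $[r-e,r+e]$. $\square$

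**Engines.** An *engine* is any deterministic comparison-based $\delta$-approximate online summary for pairwise distinct *keys*. It stores an arriving key and then possibly discards some stored keys. Its actions depend only on a state that contains no keys and on the relative order of the keys it stores. It answers a query with a stored key. To *feed* a value to an engine is to give it that value as a new key, with ties broken by time of feeding.

In this section we use the following engine.

FACT 1 ([5, Theorem 1]; see also [1, 7]). *There is an engine that uses space $O(\frac1\delta\log(2+\delta m))$ during its first $m$ insertions, for every $m$.*

We attach two integers $\ell(w)$ and $\ell'(w)$ to each stored key $w$. Imagine a bottom sentinel with $\ell=0$ and a top sentinel with $\ell'=0$. When $w$ arrives between consecutive stored keys or sentinels $w^-<w^+$, we set
$$\ell(w)=\ell(w^-)+1,\qquad \ell'(w)=\ell'(w^+)+1.$$
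We also add one to $\ell$ at every stored key above $w$, and to $\ell'$ at every stored key below $w$. Discarding a key changes nothing at the others.

Thus $\ell$ is positive and strictly increasing along the stored keys, and $\ell'$ is positive and strictly decreasing. After $m$ insertions, $\ell$ and $m+1-\ell'$ play the roles of $r_{min}$ and $r_{max}$ in [5].

PROPOSITION 2. *After $m$ insertions, any two consecutive stored keys or sentinels $w<w'$ satisfy $m-\ell(w)-\ell'(w')\le2\delta m$.*

PROOF. We define two other total orders on the $m$ keys. In the first, each arriving key is placed immediately after its predecessor $w^-$. In the second, it is placed immediately before its successor $w^+$.

By induction on the insertions, both orders agree with the true order on the keys stored at any one time. The engine therefore behaves identically under all three. The same induction shows that a stored key $z$ has rank $\ell(z)$ in the first order and rank $m+1-\ell'(z)$ in the second.

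Let $e=\lfloor\delta m\rfloor$ and suppose that $m-\ell(w)-\ell'(w')\ge2e+1$. Query the rank $r=\ell(w)+e+1$, which lies in $\{1,\dots,m\}$. An answer at most $w$ has rank at most $r-e-1$ in the first order. An answer at least $w'$ has rank at least $r+e+1$ in the second. In either case the engine is wrong on some input, a contradiction. $\square$

The proposition also holds for a summary that instead estimates the rank of a query key to within $\delta m$. Place the query key just after $w$ in the first order and just before $w'$ in the second. Its ranks are $\ell(w)$ and $m-\ell'(w')$, and it receives the same estimate in both. We therefore allow such summaries as engines too.

**Batchers.** A *batcher* has an integer batch size $\beta\ge1$, an initially empty engine, and a fixed set of previously observed values called *fences*. The open intervals into which the fences divide the order are the *cells*.

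The batcher keeps a sorted set of distinct *posts*. The fences and the symbols $\pm\infty$ are *permanent* posts, and initially there are no others. Posts created later are *ordinary*. An ordinary post is an *orphan* if the engine stores no key with that value.

The posts divide the order into *pieces*: a singleton for each finite post, and an open interval between each two consecutive posts. Every piece has a counter, initially zero. Every post $x$ has a *left label* $a(x)$ and a *right label* $a'(x)$. Both are zero at permanent posts.

For a post $x$, let $\lambda(x)$ be the value of $\ell$ at the last stored key of value at most $x$, or zero if there is none. Let $C(x)$ be the sum of the counters of the pieces contained in $(-\infty,x]$. Symmetrically, $\lambda'(x)$ is the value of $\ell'$ at the first stored key of value at least $x$, or zero, and $C'(x)$ is the sum of the counters in $[x,\infty)$.

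### 2.2 Operations

We describe the operations on a batcher first, and then assemble the summary.

#### 2.2.1 Internal Operations

**ADD($v$)** gives an observation to a batcher, as shown in Figure 1.

```
ADD(v)
1. add 1 to the counter of the piece containing v
2. if that counter equals β then
       set it to 0
       if the piece is an open interval (p,q) then
           make v a post, with counters 0 on (p,v), {v}, (v,q)
           a(v) = a(p) + 1;  a'(v) = a'(q) + 1
       feed v to the engine
3. while there is an orphan z do
       let p < z < q be its neighboring posts
       let b be the sum of the counters of (p,z), {z}, (z,q)
       if b < β then
           remove the post z; give (p,q) the counter b
       else
           subtract a total of β from these three counters,
               keeping each nonnegative
           feed z to the engine
```
**Figure 1: Adding an observation to a batcher.**

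Each pass through the loop removes a post or lowers the sum of the counters, so the loop ends. The value of every stored key is always a post. Between calls there are no orphans and every counter is at most $\beta-1$. If $t$ observations have been added and $m$ keys have been fed, then
$$t=\beta m+(\text{sum of all counters}).\tag{1}$$
In particular, $m\le t/\beta$. A call creates at most one post, so the number of ordinary posts never exceeds the engine's peak number of keys by more than one.

**DIGEST($h$)** is called between additions, with an integer $h$ that is at least every label. It returns the digest given by
$$Q(u)=\max\{0,\ \beta\lambda(x)+C(x)-(\beta-1)h\},\tag{2}$$
where $x$ is the last post with $x\le u$. This function is integer-valued and nondecreasing, starts at zero, and changes only at finite posts. So it does define a digest. When $\beta=1$ the argument $h$ plays no role.

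#### 2.2.2 External Operations

Set
$$\delta=\epsilon/4,\qquad\tau=\epsilon/5,\qquad M=\lceil1/\epsilon\rceil.$$
All engines have precision $\delta$. The summary always keeps the minimum and the maximum observation. We divide the input into phases, each phase into stages, and each stage into rounds.

*Phases.* The first $T_0=\lceil1/\tau\rceil$ observations are stored exactly, in a digest called the *archive*. For $T=T_0,2T_0,4T_0,\dots$, phase $T$ handles observations $T+1,\dots,2T$. At its end we add the digest of the phase, defined below, to the archive. We then thin the archive by $\lceil\tau T\rceil$ and discard the data of the phase.

*Stages.* The stages of a phase have parameters $K=2,4,16,\dots$, each the square of the one before. Stage $K$ uses
$$\beta=\Big\lceil\frac{\tau T}{15K^3}\Big\rceil.$$
It maintains a set $F$ of values, initially empty. It also maintains an *outer* batcher, which has batch size 1 and no fences.

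*Rounds.* A round starts with a new *inner* batcher, with batch size $\beta$ and fence set $F$. It also starts with an empty *cache*, which stores values with their exact multiplicities. All cells are initially *active*.

For each cell we remember two *witnesses*, even after they cease to be posts. The left witness is the smallest value in the cell to have received left label $K$ in this round. The right witness is the largest to have received right label $K$.

**INSERT($v$)** puts $v$ in the cache if it lies in an inactive cell, and otherwise adds it to the inner batcher. A cell becomes inactive, for the rest of the round, as soon as a post with a label equal to $2K$ is created in it. Its *splitter* is then its left witness if that label is a left label, and its right witness otherwise. Posts are created only in active cells, so no label of the inner batcher exceeds $2K$.

The *digest of the round* is DIGEST($2K$) of the inner batcher plus the contents of the cache. When the cache holds $M$ distinct values, the round ends with three steps.

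1. Thin the digest of the round by $\beta$. Generate the selected entries one at a time, and add each to the outer batcher as one observation.
2. Enlarge $F$ in every inactive cell. Let $y_1<\dots<y_k$ be the cached values in the cell. If $k<2K$, add the splitter of the cell. Otherwise add $y_K,y_{2K},\dots,y_{(\lfloor k/K\rfloor-1)K}$.
3. If $|F|<M$, begin another round. Otherwise end the stage, keep only its digest, and begin stage $K^2$.

The *digest of a stage* is the digest of its outer batcher with all weights multiplied by $\beta$, plus the digest of its unfinished round if there is one. The *digest of a phase* is the sum of the digests of its stages.

**QUANTILE($r$)** applies Proposition 1(c) to the sum of the archive and the digest of the current phase.

### 2.3 Analysis

We begin with a single batcher. Let $R(x)$ and $R'(x)$ count the observations added to it that are at most $x$ and at least $x$, respectively. Let $\chi(x)$ be 1 if $x$ is an orphan and 0 otherwise. The first lemma says that the error introduced at a post by batching is controlled by its labels.

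LEMMA 1. *Between calls to ADD, every post $x$ satisfies*
$$R(x)\ge\beta\big(\lambda(x)+\chi(x)\big)+C(x)-(\beta-1)\,a(x),\tag{3}$$
$$R'(x)\ge\beta\big(\lambda'(x)+\chi(x)\big)+C'(x)-(\beta-1)\,a'(x).\tag{4}$$

PROOF. The term $\chi(x)$ vanishes between calls, but we need it within them. Initially both sides of (3) are zero. We break a call into elementary steps of four kinds and check that each preserves (3).

*Counting an observation.* Line 1 increases both $R(x)$ and $C(x)$ by one if $v\le x$. Otherwise it changes neither.

*Feeding a value $z$.* This step consists of reducing counters by $\beta$, creating the post $z$ if necessary, and storing the new key. Discards are treated separately.

At a post $x<z$ nothing changes. At an existing post $x\ge z$, the quantity $\lambda(x)$ increases by exactly one. Indeed, either the key that defined $\lambda(x)$ lies above the new key and has its $\ell$ incremented, or the new key directly follows that key (or the bottom sentinel) and replaces it in the definition. If $x>z$, then $C(x)$ falls by $\beta$, so (3) is preserved.

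For $x=z$ there are three cases.

- In line 2, $z$ was already a post. The counter of $\{z\}$ was the one reduced, so again $C(z)$ falls by $\beta$.
- In line 3, $z$ was an orphan. Now $\chi(z)$ falls by one, which cancels the increase in $\lambda(z)$, and $C(z)$ does not increase.
- In line 2, $z$ is a new post with left neighbor $p$. Then $\lambda(z)=\lambda(p)+1$, $C(z)=C(p)$, $a(z)=a(p)+1$ and $\chi(z)=0$. The current observation lies in $(p,z]$, so $R(z)\ge R(p)+1$. By (3) at $p$,
$$R(z)\ge\beta\lambda(p)+C(p)-(\beta-1)a(p)+1=\beta\lambda(z)+C(z)-(\beta-1)a(z).$$

*Discarding a key.* No $\lambda(x)$ increases. If a post $z$ becomes an orphan, the discarded key was the last stored key of value at most $z$. Since $\ell$ is positive and strictly increasing, $\lambda(z)$ falls by at least one. This pays for the increase in $\chi(z)$.

*Removing an orphan.* The three merged pieces lie on the same side of each remaining post, so nothing in (3) changes at those posts.

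The argument does not depend on how ties between keys are broken. Reversing the order therefore proves (4). $\square$

LEMMA 2. *If a batcher has received $t$ observations and all its labels are at most $h$, then DIGEST($h$) has slack $2\delta t+(\beta-1)(2h+1)$ for those observations.*

PROOF. Fix $u$, and let $x\le u<y$ be consecutive posts. By (2) and (3), $Q(u)\le R(x)\le R(u)$.

For the other direction, let $m$ be the number of keys fed. No stored key has a value strictly between $x$ and $y$. Proposition 2 therefore gives $m-\lambda'(y)\le\lambda(x)+2\delta m$. The counter of $(x,y)$ is at most $\beta-1$, so (1) gives
$$t\le\beta m+C(x)+C'(y)+\beta-1.$$
Using (4) at $y$,
$$\begin{aligned}
R(u)&\le t-R'(y)\\
&\le\beta\big(m-\lambda'(y)\big)+C(x)+(\beta-1)(h+1)\\
&\le\beta\lambda(x)+C(x)+2\delta\beta m+(\beta-1)(h+1)\\
&\le Q(u)+2\delta t+(\beta-1)(2h+1).\qquad\square
\end{aligned}$$

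Next we show that large labels certify many distinct values.

LEMMA 3. *(a) If a post receives a label $j$, then at least $j$ distinct values in its cell have been added to the batcher.*

*(b) In stage $K$, an inactive cell has a splitter. On each side of the splitter, the cell contains at least $K-1$ distinct values observed in the current round.*

PROOF. Suppose that $z$ receives left label $j$. If $j>1$, its left neighbor at that moment has left label $j-1>0$. This neighbor is therefore an ordinary post in the same cell, and it is strictly smaller than $z$. Repeating the argument at the creation of that neighbor, and so on, gives values
$$z_1<z_2<\dots<z_j=z$$
in the cell, where $z_i$ was added to the batcher and received left label $i$. These values need not still be stored. This proves (a) for left labels.

Now let $j=2K$. Since $z_K$ received left label $K$, the left witness $s$ exists and $s\le z_K$. Hence $z_{K+1},\dots,z_{2K}$ lie above $s$. The chain that ends at $s$ supplies $K-1$ values below it. Right labels are symmetric. $\square$

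LEMMA 4. *Stage $K$ has at most $3K$ rounds, counting an unfinished one. If it ends by step 3, then at least $MK$ distinct values were observed during it.*

PROOF. Consider an inactive cell with $k$ cached values at the end of a round. If $k<3K$, it contributes one new fence. If $k\ge3K$, it contributes $\lfloor k/K\rfloor-1\ge k/K-2$ new fences. In both cases it contributes at least $k/(3K)$.

All $M$ cached values lie in inactive cells, so each completed round adds at least $M/(3K)$ fences. After at most $3K$ rounds we have $|F|\ge M$.

We claim that whenever $F$ is nonempty, every cell contains at least $K-1$ distinct values observed in this stage. The first completed round divides the only cell. So it suffices to check the claim for the parts of a cell just divided. For a division at the splitter this is Lemma 3(b). For a division at cached values, each part contains at least $K-1$ cached values by construction.

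The fences themselves were also observed in this stage. When $|F|\ge M$, the stage has therefore seen at least $|F|+(|F|+1)(K-1)\ge MK$ distinct values. $\square$

LEMMA 5. *Suppose phase $T$ has received $t\le T$ observations with $d$ distinct values. Then its digest has slack $4\delta t+\tau T$ for them, and the phase has used space $O(\frac1\epsilon\log(2+\epsilon d))$.*

PROOF. Let stage $K$ have received $t_K$ observations. The cache is exact. By Lemma 2, the digest of a round with $t'$ observations thus has slack $2\delta t'+(4K+1)(\beta-1)$. Thinning adds $\beta-1$.

Let $Y$ be the multiset added to the outer batcher, so that $\beta R_Y$ is the sum of the thinned digests of the completed rounds. By Proposition 1(b), $|Y|\le t_K/\beta$. By Lemma 2 with batch size 1, the outer digest has slack $2\delta|Y|$ for $Y$. After multiplication by $\beta$, this contributes at most $2\delta t_K$.

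By Lemma 4 and $K\ge2$, the slack of the stage is at most
$$4\delta t_K+3K(4K+2)(\beta-1)\le4\delta t_K+15K^2(\beta-1)\le4\delta t_K+\frac{\tau T}{K}.$$
The sum of $1/K$ over all stages is less than one. This gives the slack bound.

Each engine in stage $K$, inner or outer, is fed at most $T/\beta\le15K^3/\tau$ keys. Since $\delta/\tau=5/4$, Fact 1 bounds its space by $O(\frac1\epsilon\log K)$. The same bound covers the ordinary posts, with their labels and counters. Only two engines exist at a time. The fences, witnesses and cache take $O(M)$ space.

So stage $K$, and the digest it leaves behind, take space $O(\frac1\epsilon\log K)$. Since $\log K$ doubles from stage to stage, the total for the phase is within a constant factor of this bound for the latest stage. Finally, by Lemma 4, a stage $K>2$ begins only if $d\ge M\sqrt K$. Hence $K\le\max\{2,(\epsilon d)^2\}$. $\square$

The last lemma passes from phases to the whole input. We state it for general $\tau$, because it is used again in Section 3.

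LEMMA 6. *Let $\sigma,\tau>0$ satisfy $\sigma+5\tau\le2\epsilon$. Suppose that, after $t$ observations of any phase $T$, the digest of that phase has slack $\sigma t+\tau T$. Then the summary is $\epsilon$-approximate, and the archive has size $O(1/\tau)$.*

PROOF. The first $T_0$ observations are stored exactly. After each thinning, the archive has at most $2T/\lceil\tau T\rceil\le2/\tau$ values.

At the start of phase $T$ the archive has slack at most $(\sigma+2\tau)T$. This is clear for $T=T_0$. The phase adds at most $(\sigma+\tau)T$ and thinning adds at most $\tau T$, which gives the claim for $2T$.

At time $n=T+t$, the digest used for queries therefore has slack at most
$$\sigma n+3\tau T\le(2\epsilon-2\tau)n\le2\epsilon n-2\le2\lfloor\epsilon n\rfloor,$$
where we used $\tau n\ge1$. Proposition 1(c) applies. $\square$

THEOREM 1. *For every $0<\epsilon\le1/2$ and every input sequence, the deterministic comparison-based summary of Section 2.2 is $\epsilon$-approximate. At time $n$ it uses space*
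$$O\Big(\frac1\epsilon\log(2+\epsilon d)\Big),$$
*where $d$ is the number of distinct values among the latest $\lfloor n/2\rfloor$ observations. In particular, on a sequence of any length with $D$ distinct values, its space is always $O(\frac1\epsilon\log(2+\epsilon D))$. The implied constants are absolute.*

PROOF. By Lemma 5, we may apply Lemma 6 with $\sigma=4\delta=\epsilon$ and $\tau=\epsilon/5$. This gives correctness and an archive of size $O(1/\epsilon)$. At a time $n$ with $T<n\le2T$, the current phase consists of the latest $n-T\le\lfloor n/2\rfloor$ observations. Lemma 5 bounds its space. $\square$

## 3. SHARPNESS OF THE BOUND

We consider first the order of growth and then the leading constant.

### 3.1 Hard Input

The matching lower bound is a direct consequence of the theorem of Cormode and Veselý.

FACT 2 ([2]). *Let $1/\epsilon\ge32$ and $k\ge1$ be integers. For every deterministic comparison-based $\epsilon$-approximate summary, there is a sequence of $2^k/\epsilon$ distinct values on which it stores $\Omega(k/\epsilon)$ values at some time.*

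COROLLARY 1. *Let $\epsilon\le1/32$ and $2/\epsilon\le D\le N$. For deterministic comparison-based $\epsilon$-approximate online summaries, the optimal worst-case peak space on sequences of length $N$ with $D$ distinct values is $\Theta(\frac1\epsilon\log(\epsilon D))$.*

PROOF. Theorem 1 gives the upper bound. For the lower bound, apply Fact 2 with precision $1/\lfloor1/\epsilon\rfloor\ge\epsilon$ and $k=\lfloor\log(\epsilon D)\rfloor$. The resulting sequence has length at most $D$. Extend it with new values until it has $D$ of them, and then with repetitions until it has length $N$. The peak space cannot decrease. $\square$

### 3.2 The Leading Constant

When $\epsilon$ is fixed, $\log D$ and $\log(\epsilon D)$ differ by a constant, and we can do without fences and without the outer batcher. The reduction then loses almost nothing.

THEOREM 2. *Suppose that for every fixed $\delta$ there is an engine that stores at most $(c+o(1))\frac1\delta\log m$ keys during its first $m$ insertions, as $m\to\infty$. Then for all fixed $0<\epsilon\le1/2$ and $\eta>0$, there is a deterministic comparison-based $\epsilon$-approximate online summary that stores at most*
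$$\frac{c+\eta}{\epsilon}\log D+O(1)$$
*values on every sequence with $D$ distinct values. The additive term depends on $\epsilon$, $\eta$ and the engine, but not on $D$ or on the length of the sequence.*

PROOF. Choose $0<\kappa<1$ with $c(1+\kappa)/(1-\kappa)<c+\eta$. Put $\delta=(1-\kappa)\epsilon$ and $\tau=\kappa\epsilon/3$. Keep the phases and the archive, but divide phase $T$ into *runs* $j=1,2,\dots$. Let
$$h_j=\big\lceil2^{(1+\kappa)^j}\big\rceil,\qquad\beta_j=\Big\lceil\frac{\tau T}{6j^2h_j}\Big\rceil.$$

Run $j$ adds its observations to a new batcher with batch size $\beta_j$ and no fences. It ends after the call in which some label reaches $h_j$. If it has then received $t_j$ observations, we keep only DIGEST($h_j$), thinned by $\lceil\tau t_j\rceil$. This digest has at most $1/\tau$ values. The digest of the phase is the sum of these digests and of DIGEST($h_j$) for the unfinished run.

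By Lemma 2 and Proposition 1(b), run $j$ contributes slack at most
$$(2\delta+\tau)t_j+3h_j(\beta_j-1)\le(2\delta+\tau)t_j+\frac{\tau T}{2j^2}.$$
Since $\sum_j1/(2j^2)<1$, the phase has slack at most $\sigma t+\tau T$ with $\sigma=2\delta+\tau$. Also $\sigma+5\tau=2\epsilon$, so Lemma 6 gives correctness.

By Lemma 3(a), a run $j>1$ begins only if $D\ge h_{j-1}$. In that case $h_j\le D^{1+\kappa}+1$ and $j\le1+\log_{1+\kappa}\log D$. The engine of run $j$ is fed $m\le T/\beta_j\le6j^2h_j/\tau$ keys. This bound does not involve $T$, and it gives $\log m\le(1+\kappa+o(1))\log D$ as $D\to\infty$.

Each key can refer to its post, so that a value is stored only once. The batcher therefore stores at most
$$\Big(c\,\frac{1+\kappa}{1-\kappa}+o(1)\Big)\frac1\epsilon\log D$$
values. The archive and the finished runs store $O(j/\tau)=o(\log D)$ more. This proves the bound for all large $D$, and the additive constant covers the rest. $\square$

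The summary of Gribelyuk et al. [7] is deterministic and comparison-based, and stores at most $(2+o(1))\frac1\delta\log(\delta m)$ keys. So Theorem 2 holds with $c=2$. Any better constant for distinct keys would transfer in the same way.

## 4. CONCLUDING REMARKS

We have shown that the number of values a deterministic comparison-based quantile summary must store is governed by the number of distinct values in its input, however long that input is. The same space bound applies to observations with positive integer weights, since these can be read as repeated copies. The weights then affect only the width of the counters and the running time. We have made no attempt to optimize running time or the constants of Theorem 1, and we have not evaluated the algorithm empirically.

Our bound counts a value that occurs once as fully as a value that occurs often. A few rare values can create long chains and drive the algorithm to a late stage. We leave open whether $D$ can be replaced by the number of values needed to cover all but a small fraction of the observations, or $\log D$ by the empirical entropy of the input.
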